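# Subspace clustering with random labels and an unknown regressor density in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of $s$ hyperplanes from unlabeled points $(x,z)$, where $z$ is one of $s$ unknown affine functions of $x\in\mathbb R^d$. The label is random and independent of $x$. The law of $x$ is unknown; we require only that $\mathbb E\|x\|\le1$ and that a shift by $h$ changes this law by at most $\|h\|/\rho$ in total variation. If the data are noise-free and every label has probability at least $\alpha$, we recover the arrangement exactly with $(d/\rho\alpha)^{O(\log s)}$ points and operations, however close the hyperplanes are. For arbitrary label probabilities, bounded parameters and small bounded noise independent of $x$, we locate all well populated hyperplanes with the same exponent $O(\log s)$. For this second task, the exponent is optimal among statistical query algorithms, even when $x$ is Gaussian.**

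***Index Terms*—Subspace Clustering, Hyperplane Arrangement, Mixed Linear Regression, Statistical Queries.**

## I. Introduction

We are given unlabeled points from a union $\mathcal S_1\cup\cdots\cup\mathcal S_s$ of $d$-dimensional subspaces and wish to compute the subspaces. Bako [1] extracts them one at a time by maximizing the number of zero residuals. This criterion applies to dependent subspaces such as hyperplanes, but the guarantee for its convex relaxation needs one subspace to carry most of the weight. We ask what guaranteed recovery costs when there are many hyperplanes and none dominates. We work in the regression form that arises in switched system identification [2], with a label drawn independently of the regressor.

Earlier guarantees fall into three groups.

- Algebraic fitting [3] and random sampling [4] need almost nothing from the distribution. For hyperplanes, the exponent in their cost grows linearly with $s$ and with $d$, respectively.
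- Sparse self-representation [5] is efficient, but needs independence or angle conditions. Sum-of-squares methods treat certifiably anti-concentrated regressors at cost $d^{\mathrm{poly}(s)}$ [6], and general centered Gaussian clusters at a cost that is polynomial in $d$ but triply exponential in $s$ [7].
- For standard Gaussian regressors without intercept, the dependence on $s$ has been reduced to subexponential [8], quasi-polynomial [9] and finally polynomial [10], [11]. These results rely on the Gaussian law.

To our knowledge, no guarantee with an exponent polylogarithmic in $s$ was available for an arbitrary arrangement and an unknown, non-Gaussian regressor law.

We obtain the exponent $O(\log s)$ for every regressor law that is stable under small shifts (Assumption 2). Theorem 2 locates the well populated hyperplanes when the parameters are bounded and the noise is small. Theorem 3 gives exact recovery from noise-free data when no label is rare, with no separation condition and no bound on the parameters. Theorem 4 shows that the exponent in Theorem 2 cannot be improved by statistical query algorithms. Its instances have Gaussian regressors, intercepts, and very unequal label probabilities.

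The method first regresses powers of the response on the regressor, as in [12]. Following [9], it then searches for the tensor powers that lie near the range of a low-rank moment matrix. Our search (Theorem 1) rests on the fact that a dilation around the current estimate preserves the dimension of that range. A procedure of constant accuracy can therefore be repeated, halving the error each time. For that procedure we use Gaussian contractions, in the spirit of [13]. This lowers the exponent $O(\log^2s)$ of the covers in [9] to $O(\log s)$. The lower bound combines hidden moment matching [14], spherical designs [15] and lattice-valued offsets [16].

## II. Description of the proposed method

We describe the method for hyperplanes; other codimensions are treated in Section III. Let $\varphi(x)=(1,x)\in\mathbb R^{d+1}$. The data are $y_j=(x_j,z_j)$, $j=1,2,\dots$, with

$$z_j=\langle\theta_{\sigma_j},\varphi(x_j)\rangle+e_j. \tag{1}$$

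The parameters $\theta_i$ are distinct, and there are at most $s$ of them, where $s\ge2$ is known. Linear subspaces correspond to zero intercepts.

**Assumption 1.** *The pairs $(\sigma_j,e_j)$ have a common unknown law, and $|e_j|\le\nu$. Each pair is independent of the collection formed by $x_j$ and all earlier variables. We write $\pi_i=\mathbb P(\sigma_j=i)$.*

**Assumption 2.** *For a known $\rho\in(0,1]$, conditionally on the past, $\mathbb E\|x_j\|\le1$ and the laws of $x_j$ and $x_j+h$ are within total variation distance $\|h\|/\rho$ for every $h\in\mathbb R^d$.*

The regressors may depend on earlier outputs. The shift condition holds for any random vector to which independent $\mathcal N(0,\rho^2I)$ noise has been added, and for any density with $\int\|\nabla f\|\le2/\rho$.

It also holds, with $\rho=\Omega(d^{-3/2})$, for every centered log-concave law with covariance $I/d$. Indeed, for a smooth isotropic log-concave density $e^{-\psi}$, we have $\psi\le\min\psi+O(d)$ on the ball of radius $1/9$ [17, Thm. 5.14]. Convexity gives $\|\nabla\psi(x)\|/9\le\langle\nabla\psi(x),x\rangle+O(d)$, and the right side has mean $O(d)$. Rescaling and approximation give the claim.

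We count operations on real numbers, including eigendecompositions and Gaussian sampling. Tensors carry the Frobenius norm. Every stage of an algorithm uses fresh data, and probabilities are conditional on the earlier stages. We normalize the data by

$$a_j=\frac{\varphi(x_j)}{\|\varphi(x_j)\|},\qquad b_j=\frac{z_j}{\|\varphi(x_j)\|}=\langle\theta_{\sigma_j}+e_j\iota,a_j\rangle, \tag{2}$$

where $\iota=(1,0,\dots,0)$. Assumption 2 is used only through the following quantitative form of general position.

**Lemma 1.** *Let $\kappa(\delta)=c_0\rho\delta^4d^{-3/2}$, where $c_0\in(0,1)$ is a small absolute constant. For every nonzero symmetric tensor $T$ of order $l\ge1$ and every $\delta\in(0,1)$, conditionally on the past,*

$$\mathbb P\big(|\langle T,a_j^{\otimes l}\rangle|\le\kappa(\delta)^l\|T\|\big)\le\delta .$$

*Proof.* Put $P(v)=\langle T,v^{\otimes l}\rangle$, $p=P\circ\varphi$, $R=3/\delta$ and $r=\rho\delta/3$. Let $u$ be independent of $x_j$ and uniform in the ball $B(0,r)$. The laws of $x_j$ and $x_j+u$ are within $\delta/3$ in total variation, and $\mathbb P(\|x_j\|>R)\le\delta/3$. It therefore suffices to bound the probability by $\delta/3$ at the point $x+u$, for each fixed $x$ with $\|x\|\le R$.

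By polarization, some unit vector $v$ satisfies $|P(v)|\ge(e\sqrt{d+1})^{-l}\|T\|$. The polynomial $\tau\mapsto P(\varphi(x)+\tau v)$ has leading coefficient $P(v)$. By Chebyshev's extremal property, its modulus is at least $(r'/2)^l|P(v)|$ at some $\tau$ with $|\tau|\le r':=r/(4R+4)$. For that $\tau$, we have $\varphi(x)+\tau v=\lambda\varphi(x')$ with $\lambda\in[1/2,2]$ and $\|x'-x\|\le r$. Hence

$$\sup_{B(x,r)}|p|\ge\Big(\frac{r'}{4e\sqrt{d+1}}\Big)^l\|T\|.$$

The Brudnyi–Ganzburg inequality [18] states that

$$\sup_K|p|\le\Big(\frac{4d\,\mathrm{vol}\,K}{\mathrm{vol}\,E}\Big)^l\sup_E|p|$$

for every convex body $K\subset\mathbb R^d$, every $E\subset K$ of positive volume and every polynomial $p$ of degree at most $l$. Thus $|p(x+u)|\ge(\delta/12d)^l\sup_{B(x,r)}|p|$ with probability at least $1-\delta/3$. Dividing by $\|\varphi(x+u)\|^l\le(R+2)^l$ gives the result. □

### A. Finding the tensor powers near a subspace

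We first show that an exponentially small correlation with a tensor power is enough to find its direction approximately.

**Lemma 2.** *Let $T\neq0$ be a symmetric tensor of order $t$, and let $v$ be a unit vector with $\langle T,v^{\otimes t}\rangle^2\ge2^{-t/1000}\|T\|^2$. Let $u=T(g_1,\dots,g_{t-1},\cdot)$, where the $g_l$ are independent standard Gaussian vectors. With probability at least $e^{-7t}$,*

$$\|u-\langle u,v\rangle v\|<|\langle u,v\rangle|/10. \tag{3}$$

*Proof.* Use an orthonormal basis whose first vector is $v$, and write $u=(u_1,u_\perp)$. For an index $I=(I_1,\dots,I_t)$, let $m(I)$ count the entries different from $1$. Define a probability distribution on indices by

$$w(I)=2^{-m(I)}T_I^2/Z,\qquad Z=\sum_I2^{-m(I)}T_I^2\ge\langle T,v^{\otimes t}\rangle^2 .$$

Then $\mathbb E_w2^m=\|T\|^2/Z\le2^{t/1000}$. Jensen's inequality gives $\mathbb E_wm\le t/1000$, and the symmetry of $T$ gives $w(I_t\ne1)\le1/1000$.

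Scale $T$ so that $2^{t-1}Z=1$. Let $\mathbb Q$ be the law under which the $g_l$ are independent $\mathcal N(0,I+vv^\top)$ vectors. Expanding $u$ into orthogonal monomials, we obtain

$$\mathbb E_{\mathbb Q}u_1^2=w(I_t=1),\qquad\mathbb E_{\mathbb Q}\|u_\perp\|^2=2w(I_t\ne1).$$

So $X=u_1^2-100\|u_\perp\|^2$ has mean at least $3/4$ under $\mathbb Q$. Gaussian hypercontractivity gives $\mathbb E_{\mathbb Q}u_1^4\le9^{t-1}$. Since $X\le u_1^2$, the Cauchy–Schwarz inequality yields $\mathbb Q(X>0)\ge9^{-t}$.

A one-dimensional integration gives $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^{3/2}=2^{(t-1)/4}$. By Hölder's inequality,

$$\mathbb P(X>0)\ge2^{-t/2}\,\mathbb Q(X>0)^3\ge e^{-7t}.$$

The event $X>0$ is (3). □

**Theorem 1.** *Let $W$ be a space of symmetric tensors of order $t$ on $\mathbb R^{d+2}$, with $\dim W\le k$ and $t\ge1000\log_2(2k)$. Let $\varepsilon\in(0,1/2]$. There is a randomized procedure, using $(d+2)^{O(t)}\log(1/\varepsilon)$ operations, whose output $c$ has the following property. For every $\theta\in\mathbb R^{d+1}$ with*

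$$\|\theta\|\le1,\qquad\mathrm{dist}\big((1,\theta)^{\otimes t},W\big)\le(\varepsilon/6)^t, \tag{4}$$

*we have $\|c-\theta\|\le\varepsilon$ with probability at least $\varepsilon^{24t}$.*

*Proof.* Start from $c=0$ and $r=1$, and repeat the following round while $r>\varepsilon$.

1) Define the linear map $L(v_0,v')=(v_0,(v'-v_0c)/r)$.
2) Choose $T$ uniformly from an orthonormal basis of $L^{\otimes t}W$.
3) Draw $u=(u_0,u')$ as in Lemma 2. Replace $c$ by $c+ru'/u_0$, and $r$ by $r/2$.

If a step is undefined, return $0$.

Suppose that $\|\theta-c\|\le r$ at the start of a round. Then $\|c\|\le2$, so $L$ has operator norm at most $3/r$. Moreover $w:=L(1,\theta)=(1,\xi)$, where $\xi=(\theta-c)/r$ has norm at most one.

By (4), $w^{\otimes t}$ is within $2^{-t}$ of $L^{\otimes t}W$. As $\|w\|\ge1$, the same holds for $v^{\otimes t}$, where $v=w/\|w\|$. The space $L^{\otimes t}W$ has dimension at most $k$. One of its basis tensors therefore satisfies

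$$\langle T,v^{\otimes t}\rangle^2\ge\frac1{2k}\ge2^{-t/1000}.$$

By Lemma 2, (3) holds with probability at least $e^{-7t}/k\ge e^{-8t}$. In that case $u$ is a nonzero multiple of $w+(f_0,f')$, where $\|(f_0,f')\|\le\|w\|/10<0.15$. Hence

$$\Big\|\frac{u'}{u_0}-\xi\Big\|=\frac{\|f'-f_0\xi\|}{|1+f_0|}\le\frac{0.3}{0.85}<\frac12 ,$$

and the inequality $\|\theta-c\|\le r$ is preserved. There are at most $2\log_2(1/\varepsilon)$ rounds, so all of them succeed with probability at least $\varepsilon^{24t}$. □

### B. Locating the hyperplanes

We will apply Theorem 1 both to the whole arrangement and to groups of nearby hyperplanes.

**Definition 1.** *A set $\mathscr I$ of labels is recognizable on a subset $G$ of the unit sphere if two conditions hold. First, every future $a_j$ belongs to $G$ with conditional probability at least $1/2$. Second, we have tests of cost $\mathrm{poly}(d,s)$ that decide whether $a_j\in G$ and, when it is, whether $\sigma_j\in\mathscr I$.*

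Membership in $G$ depends on the regressor alone. Discarding the points outside $G$ therefore keeps the label independent of the regressor.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\alpha,\varepsilon\in(0,1/2]$. Suppose that $\mathscr I$ is recognizable on $G$, that a known ball $B(c,r)$ contains $\theta_i$ for all $i\in\mathscr I$, and that $\nu\le\kappa(\alpha/8)\varepsilon r/16$. With $(ds/\rho\alpha\varepsilon)^{O(\log s)}$ points and operations, we can compute a set $\mathscr A$ such that, with probability at least $1-1/(100s)$:*

1) *$|\mathscr A|\le|\mathscr I|$, and every element of $\mathscr A$ is within $\varepsilon r$ of some $\theta_i$ with $i\in\mathscr I$;*
2) *every $\theta_i$ with $i\in\mathscr I$ and $\pi_i\ge\alpha$ is within $\varepsilon r$ of $\mathscr A$.*

*Proof.* Replacing $b_j$ by $(b_j-\langle c,a_j\rangle)/2r$, we may assume that $c=0$ and $r=1/2$. Put $\delta=\varepsilon r/4$ and $\varepsilon_1=\kappa(\alpha/8)\delta/4$, so that $\nu\le\varepsilon_1$. The vector $\xi=\theta_\sigma+e\iota$ has norm at most one when $\sigma\in\mathscr I$. Let $t$ be the least positive integer with $t\ge1000\log_2(2s(t+1))$, and put $k=s(t+1)$. Then $t=O(\log s)$.

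*Estimating the moments.* For $0\le l\le2t$, let $M_l=\mathbb E[\mathbf 1_{\sigma\in\mathscr I}\,\xi^{\otimes l}]$. From $N$ points, form

$$\Gamma_l=\frac1N\sum_{a_j\in G}a_j^{\otimes l}(a_j^{\otimes l})^\top,\qquad m_l=\frac1N\sum_{a_j\in G,\ \sigma_j\in\mathscr I}b_j^l\,a_j^{\otimes l}.$$

By Assumption 1, the conditional mean of $\mathbf 1_{\sigma_j\in\mathscr I}b_j^l$, given $a_j$ and the past, is $\langle M_l,a_j^{\otimes l}\rangle$. Thus $m_l-\Gamma_lM_l$ is an average of martingale differences of norm at most $2$, and its mean square is at most $4/N$.

The same bound holds for the difference between $\Gamma_l$ and the average of the conditional means of its $N$ terms. By Lemma 1 with $\delta=1/4$, each such mean is at least $\frac14\kappa(1/4)^{2l}I$ on symmetric tensors; this is trivial for $l=0$. By Markov's inequality, a sample size polynomial in $\kappa(1/4)^{-t}$, $s$ and $1/\eta$ gives

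$$\|\Gamma_l^{-1}m_l-M_l\|\le\eta\quad\text{for all }l\le2t,$$

with failure probability at most $1/(300s)$.

*Generating candidates.* Let $V=(1,\xi)^{\otimes t}$ and $H=\mathbb E[\mathbf 1_{\sigma\in\mathscr I}VV^\top]$. For a fixed label, $V$ is a polynomial of degree $t$ in $e$. Hence $\mathrm{rank}\,H\le k$.

Every entry of $H$ is an entry of some $M_l$. We therefore have a symmetric estimate $\hat H$, acting on symmetric tensors, with $\|\hat H-H\|\le(d+2)^t\eta$. Let $W$ be the span of its $k$ leading eigenvectors, or the whole space if that is smaller. On $W^\perp$, the quadratic form of $H$ is at most $2\|\hat H-H\|$ on unit vectors. Taking the trace,

$$\mathbb E\big[\mathbf 1_{\sigma\in\mathscr I}\,\mathrm{dist}(V,W)^2\big]\le2(d+2)^{2t}\eta .$$

Choose $\eta$ so that the right side equals $\alpha(\varepsilon_1/6)^{2t}$. For each $i\in\mathscr I$ with $\pi_i\ge\alpha$, some vector $\theta_i+e\iota$ with $|e|\le\nu$ then satisfies (4) at accuracy $\varepsilon_1$.

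Run the procedure of Theorem 1 independently $O(\varepsilon_1^{-24t}\log s)$ times. Except with probability $1/(300s)$, the resulting list contains a vector within $2\varepsilon_1$ of every such $\theta_i$.

*Testing candidates.* For each $w$ in the list, measure on fresh data the frequency of the event

$$a_j\in G,\qquad\sigma_j\in\mathscr I,\qquad|b_j-\langle w,a_j\rangle|\le3\varepsilon_1. \tag{5}$$

Keep $w$ if this frequency is at least $\alpha/4$.

If $\|w-\theta_i\|\le2\varepsilon_1$ for some $i\in\mathscr I$ with $\pi_i\ge\alpha$, then (5) has conditional probability at least $\alpha/2$. Suppose instead that $w$ is farther than $\delta$ from all $\theta_i$, $i\in\mathscr I$. Then (5) forces

$$|\langle w-\theta_{\sigma_j},a_j\rangle|\le4\varepsilon_1\le\kappa(\alpha/8)\|w-\theta_{\sigma_j}\|,$$

so it has conditional probability at most $\alpha/8$ by Lemma 1. By Azuma's inequality, $O(\alpha^{-2}t\log(1/\varepsilon_1))$ points distinguish these two cases for the whole list, except with probability $1/(300s)$.

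Let $\mathscr A$ be a maximal subset of the kept vectors with pairwise distances greater than $2\delta$. Each of its elements is within $\delta$ of some $\theta_i$ with $i\in\mathscr I$, and no two share the same $i$. This gives 1). Maximality gives 2), because $2\varepsilon_1+2\delta\le\varepsilon r$. □

The set of all labels is recognizable on the whole sphere. Lemma 3 with $c=0$ and $r=1$ thus gives our first recovery result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\|\theta_i\|\le1$ for all $i$. Let $\alpha,\varepsilon\in(0,1/2]$ and $\nu\le\kappa(\alpha/8)\varepsilon/16$. With*

$$(ds/\rho\alpha\varepsilon)^{O(\log s)}$$

*points and operations, and with probability at least $0.99$, we obtain at most $s$ vectors with the following properties. Each is within $\varepsilon$ of some $\theta_i$, and every $\theta_i$ with $\pi_i\ge\alpha$ is within $\varepsilon$ of one of them.*

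The other labels may have arbitrarily small probabilities. The attainable error exceeds the noise level by a factor polynomial in $d/\rho\alpha$.

## III. Exact recovery of arbitrarily close subspaces

Theorem 2 alone cannot separate two hyperplanes at an arbitrarily small distance, since its cost grows with $1/\varepsilon$. We instead split the labels recursively. Any finite set has a gap comparable to its diameter, up to a factor given by its size. A fixed relative accuracy is therefore enough for each split.

Throughout this section the data are noise-free and $\pi_i\ge\alpha$ for all $i$, where $\alpha\le1/2$. We may assume that $s\le1/\alpha$. Set

$$\lambda=\kappa(1/4)\sqrt{\alpha/8},\qquad\kappa_*=\kappa\big(1/(2s^3)\big),\qquad\varepsilon=\frac{\lambda\kappa_*}{4s},$$

and $N_0=\lceil400s^2/\lambda^4\rceil$. In Algorithm 1, a group of labels is represented by its recognition test.

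---

**Algorithm 1** Recursive subspace clustering

1) *Initialization:* $G$ is the unit sphere, and the only pending group consists of all labels.
2) **Repeat**
   - Remove a pending group $\mathscr I$. Draw $N_0$ points and keep those with $a_j\in G$ and $\sigma_j\in\mathscr I$.
   - Let $c$ minimize $N_0^{-1}\sum_{\rm kept}(b_j-\langle c,a_j\rangle)^2$, and let $h^2$ be the minimum, with $h\ge0$.
   - If $h=0$, record $c$ and go to the next group.
   - Apply Lemma 3 with $r=h/\lambda$ to obtain $\mathscr A$. Split $\mathscr A$ into $\mathscr A'$ and $\mathscr A''$ by deleting a longest edge of its minimum spanning tree.
   - Remove from $G$ every $a$ with $|\langle w'-w'',a\rangle|\le2\varepsilon r$ for some $w'\in\mathscr A'$ and $w''\in\mathscr A''$.
   - Create two pending groups. A point of $\mathscr I$ goes to the first if $|b_j-\langle w',a_j\rangle|\le\varepsilon r$ for some $w'\in\mathscr A'$, and to the second otherwise.

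   **Until** no group is pending or $2s-1$ groups have been processed.
3) *Return* the recorded vectors.

---

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\nu=0$, and let every label have probability at least $\alpha$. For arbitrary distinct parameters, Algorithm 1 returns exactly the set $\{\theta_i\}$ with probability at least $0.9$. It uses*

$$(d/\rho\alpha)^{O(\log s)}$$

*points and operations.*

*Proof.* We show by induction that the pending groups, together with the labels already recorded, partition the labels, and that each pending group is nonempty and recognizable on $G$. Consider a group $\mathscr I$, and let $D$ be the diameter of $\{\theta_i:i\in\mathscr I\}$.

*The least-squares fit gives the scale.* For $i\in\mathscr I$, the matrix $\mathbf 1_{a_j\in G,\sigma_j=i}\,a_ja_j^\top$ has conditional mean at least $2\lambda^2I$, by Lemma 1. The martingale bound used in Lemma 3 shows that, except with probability $1/(100s)$,

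$$\frac1{N_0}\sum_{a_j\in G,\ \sigma_j=i}a_ja_j^\top\succeq\lambda^2I\quad\text{for all }i\in\mathscr I .$$

Restricting the least-squares objective to label $i$ gives $\lambda\|\theta_i-c\|\le h$. Evaluating the objective at any $\theta_i$ with $i\in\mathscr I$ gives $h\le D$. Consequently,

$$\|\theta_i-c\|\le r\le D/\lambda\quad\text{for all }i\in\mathscr I. \tag{6}$$

In particular, $h=0$ exactly when $\mathscr I$ is a singleton, and then $c$ is its parameter.

*The split is proper.* Suppose that $D>0$ and that Lemma 3 succeeds. By (6), $\varepsilon r\le\kappa_*D/4s$. The set $\mathscr A$ thus has diameter at least $D-2\varepsilon r\ge D/2$. It has at most $s$ elements, so

$$\mathrm{dist}(\mathscr A',\mathscr A'')>\frac D{2s}\ge\frac{2\varepsilon r}{\kappa_*}\ge2\varepsilon r. \tag{7}$$

Each $\theta_i$ with $i\in\mathscr I$ is therefore within $\varepsilon r$ of exactly one of $\mathscr A'$ and $\mathscr A''$. This defines a partition $\mathscr I=\mathscr I'\cup\mathscr I''$. Both parts are nonempty by part 1) of Lemma 3.

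*Both parts are recognizable.* By (7) and Lemma 1, each pair $(w',w'')$ removes from $G$ a set of conditional probability at most $1/(2s^3)$. One split removes at most $1/(2s)$, and there are at most $s-1$ splits. So $G$ always retains probability at least $1/2$.

A point with label in $\mathscr I'$ has residual at most $\varepsilon r$ for some $w'\in\mathscr A'$. A point with label in $\mathscr I''$ has residual at most $\varepsilon r$ for some $w''\in\mathscr A''$. If its regressor lies in the new $G$, its residual then exceeds $\varepsilon r$ for every $w'\in\mathscr A'$. The new test therefore makes no errors on $G$, which completes the induction.

At most $2s-1$ groups are created, and the failure probabilities sum to less than $0.1$. Finally, $N_0$ and $1/\varepsilon$ are polynomial in $d/\rho\alpha$, so the cost follows from Lemma 3. □

**Corollary 1.** *Suppose that $z_j=\Theta_{\sigma_j}\varphi(x_j)\in\mathbb R^{n-d}$ for distinct matrices $\Theta_i$, with the other hypotheses of Theorem 3 unchanged. Then these $d$-dimensional subspaces of $\mathbb R^n$ can be recovered exactly, with probability at least $0.8$, in $n\,(d/\rho\alpha)^{O(\log s)}$ operations.*

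*Proof.* For a standard Gaussian vector $g$, the vectors $\Theta_i^\top g$ are almost surely distinct. Theorem 3 recovers them from the responses $\langle g,z_j\rangle$. By Lemma 1, $a_j$ lies in any fixed linear hyperplane with probability zero. Almost surely, then, the recovered vectors determine the label of every fresh point, and any $d+1$ of the $a_j$ are linearly independent. With probability at least $0.9$, a block of $O((d+\log s)/\alpha)$ points contains $d+1$ points of each label. These determine the $\Theta_i$. □

For equal proportions, the case singled out as difficult in [1], the cost is $n(ds/\rho)^{O(\log s)}$. The angles and intersections of the subspaces play no role.

## IV. Optimality of the exponent

Suppose that the points are independent and identically distributed. A *statistical query* of tolerance $\tau$ [19] is a measurable function $F(x,z)$ with values in $[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb EF(x,z)$.

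The method of Theorem 2 uses the data only through averages of bounded functions. Some label always has probability at least $1/s$. So when $d$ and $1/\rho$ are polynomial in $s$, the method finds a vector within $1/s$ of some $\theta_i$ using $s^{O(\log s)}$ queries of tolerance $s^{-O(\log s)}$. We now show that this exponent is necessary.

**Theorem 4.** *There is a constant $c_1>0$ such that the following holds for all large $s$. Let $d=\lfloor(\log_2s)/5\rfloor$ and $x\sim\mathcal N(0,I/d)$. Consider all noise-free models (1) with at most $s$ labels, drawn independently of $x$ with arbitrary probabilities, in which $\|\theta_i\|\le1$ and $\|\theta_i-\theta_l\|\ge1/s$ for $i\ne l$. No algorithm making at most $s^{c_1\log s}$ queries of tolerance $s^{-c_1\log s}$ can, on every such model, return with probability at least $1/2$ a vector within $1/s$ of some $\theta_i$.*

*Proof.* We use a regressor $x\sim\mathcal N(0,I_d)$ and rescale at the end. Let $R=2^d$ and

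$$\beta=(K_1+\cdots+K_d)/R,$$

where the $K_l$ are independent and uniform on $\{0,\dots,R^2-1\}$. This random intercept takes at most $dR^2$ values in $[0,dR]$. Summing a geometric series gives

$$|\mathbb Ee^{i\omega\beta}|\le\Big(\frac{\pi}{R|\omega|}\Big)^d\quad\text{for }0<|\omega|\le R. \tag{8}$$

Equip the unit sphere of $\mathbb R^d$ with the uniform probability measure. Let $\mathcal P$ be the space of restrictions to this sphere of polynomials of degree less than $d$. Its dimension is at most $4^d$.

*Step 1: every query is almost a polynomial in the slope.* For a query $F$ and a unit vector $\gamma$, define

$$g(\gamma)=\mathbb E\,F\big(x,\beta+\langle\gamma,x\rangle\big).$$

We claim that, for large $d$,

$$\mathrm{dist}_{L^2}(g,\mathcal P)\le2^{-d^2/3}. \tag{9}$$

Setting $F=0$ for $|z|>2dR$ changes $g$ by at most $2e^{-R^2/2}$. When $\gamma$ is uniform, the pair $(x,\beta+\langle\gamma,x\rangle)$ has a density. By bounded almost everywhere approximation, we may thus assume that $F$ is smooth, compactly supported, and zero for $|z|>3dR$.

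Let $\hat F(x,\omega)$ be its Fourier transform in $z$, and put $f(\omega)^2=\mathbb E|\hat F(x,\omega)|^2$. Plancherel's identity gives $\int f^2=O(dR)$, and Fourier inversion gives

$$g(\gamma)=\frac1{2\pi}\int\mathbb E[e^{i\omega\beta}]\;\mathbb E\big[\hat F(x,\omega)e^{i\omega\langle\gamma,x\rangle}\big]\,d\omega. \tag{10}$$

For $|\omega|\le R$, replace $e^{i\omega\langle\gamma,x\rangle}$ by its Taylor polynomial of degree $d-1$. This turns the corresponding part of (10) into an element of $\mathcal P$. The Taylor remainder is at most $|\omega\langle\gamma,x\rangle|^d/d!$, whose $L^2$ norm in $x$ is at most $2|\omega|^d$. By (8), the error is uniformly at most

$$(\pi/R)^d\int_{-R}^Rf(\omega)\,d\omega\le2^{-d^2+O(d)}.$$

For $|\omega|>R$, consider the operator $A_\omega$ that sends a function $\phi(x)$ to the function $\gamma\mapsto\mathbb E[\phi(x)e^{i\omega\langle\gamma,x\rangle}]$. The kernel of $A_\omega A_\omega^*$ is $e^{-\omega^2\|\gamma-\gamma'\|^2/2}$. A spherical cap of Euclidean radius $r$ has measure at most $r^{d-1}$. Schur's test and integration over the radius give

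$$\|A_\omega\|_{\rm op}^2\le\mathbb E_{\gamma'}e^{-\omega^2\|\gamma-\gamma'\|^2/2}\le\big(\sqrt d/|\omega|\big)^{d-1}.$$

By the Minkowski and Cauchy–Schwarz inequalities, this part of (10) has $L^2$ norm at most

$$\Big(\int f^2\Big)^{1/2}\Big(\int_{|\omega|>R}\|A_\omega\|_{\rm op}^2\,d\omega\Big)^{1/2}\le2^{-d^2/2+O(d\log d)}.$$

This proves (9).

*Step 2: a separated cubature formula.* Let $\mathcal N$ be a maximal $8^{-d}$-separated subset of the sphere. We claim that, on $\mathcal P$, the spherical mean is a convex combination of evaluations at points of $\mathcal N$.

Otherwise, by separation, some $p\in\mathcal P$ with mean zero and $\|p\|_\infty=1$ is positive on $\mathcal N$. Bernstein's inequality on great circles gives $p\ge-2d\,8^{-d}$ everywhere. Hence $\mathbb E|p|\le4d\,8^{-d}$. As $\mathcal P$ is rotation invariant, its reproducing kernel equals $\dim\mathcal P$ on the diagonal. Therefore

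$$1=\|p\|_\infty^2\le4^d\,\mathbb Ep^2\le4^d\,\mathbb E|p|\le4d\,2^{-d},$$

which is false for $d\ge5$. Carathéodory's theorem now gives at most $4^d$ points $\gamma_k\in\mathcal N$ and positive weights $w_k$ such that $\sum_kw_kp(\gamma_k)=\mathbb Ep$ for all $p\in\mathcal P$.

*Step 3: the arrangement.* Fix a uniformly random orthogonal matrix $U$. Generate each point by

$$z=\beta+\langle U\gamma_k,x\rangle,$$

where $k$ is drawn with probabilities $w_k$, and $k,\beta,x$ are independent. The label is the pair $(k,\beta)$. There are at most $4^d\cdot d4^d\le32^d\le s$ labels.

The expectation of a query is $\sum_kw_kg(U\gamma_k)$. The rotated cubature formula is exact on $\mathcal P$, and each $U\gamma_k$ is uniform on the sphere. By (9), this expectation differs from the spherical mean of $g$ by at most $2\cdot2^{-d^2/3}$ in $L^2(U)$.

Fix the random choices of the algorithm, and answer each query by the spherical mean of $g$. The resulting queries and output do not depend on $U$. Suppose that there are at most $2^{d^2/6}$ queries, each of tolerance at least $2^{-d^2/6}$. By Chebyshev's inequality and a union bound, all answers are valid except with probability $4\cdot2^{-d^2/6}$.

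A fixed vector is within $1/16$ of some $U\gamma_k$ with probability at most $4^d8^{-(d-1)}$. Both probabilities tend to zero. Averaging over the choices of the algorithm, we find a matrix $U$ and a valid oracle for which it locates a slope to accuracy $1/16$ with probability less than $1/2$.

Finally, divide $x$ by $\sqrt d$ and $z$ by $2dR$. The parameters become $(\beta,\sqrt d\,U\gamma_k)/(2dR)$. They have norm at most one and mutual distances at least $8^{-d}/(2dR)\ge1/s$. For large $s$, accuracy $1/s$ in these coordinates implies accuracy $1/16$ for the slope. Since $2^{d^2/6}=s^{\Omega(\log s)}$, the theorem follows. □

The extreme intercepts in this construction have very small probabilities. Theorem 4 thus matches Theorem 2, but it does not show that the exponent in Theorem 3 is necessary.

## V. Conclusion

When the label is independent of the regressor and the regressor law is stable under small shifts, hyperplane clustering can be solved with an exponent logarithmic in the number of hyperplanes. With noise-free data and no rare label, recovery is exact for every arrangement of the form (1), in any codimension. With arbitrary label probabilities, the logarithmic exponent is optimal for statistical query algorithms. Our constants are large, and the results do not cover labels that depend on the regressor. Whether equal proportions allow polynomial time for the whole class of regressor laws considered here remains open.
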